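# A short convergence proof for Branch-and-Sandwich with valid inner upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Kleniati and Adjiman state that their Branch-and-Sandwich algorithm finds an ε-optimal solution of a nonconvex optimistic bilevel program in finitely many steps if the inner problem satisfies a constraint qualification. Their argument takes two further properties for granted: the inner upper bounds are valid, and the upper bounding step does not overlook the solution of the lower bounding problem. With these made explicit, we prove the theorem by two short lemmas and a count, and obtain an iteration bound. Examples show that, for the algorithm as specified here, the theorem is false if either property is omitted. We prove validity when the inner constraints are absent, or concave and independent of the outer variables. It can also be enforced whenever the inner value function is finite and has a known modulus of continuity.

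**Keywords** Bilevel programming · Branch and bound · Finite termination

## 1 Introduction

In an optimistic bilevel program, one minimizes over those pairs $(x,y)$ in which $y$ is a global solution of an inner problem parameterized by $x$:

$$\min_{x\in X,\;y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad y\in\arg\min_{y'\in Y}\{f(x,y') : g(x,y')\le 0\}. \tag{1}$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact boxes with nonempty interior. All functions are twice continuously differentiable, and none need be convex. Equalities are written as pairs of inequalities. We denote the infimum in (1) by $F^*$ and put

$$w(x)=\min\{f(x,y): y\in Y,\ g(x,y)\le 0\},$$

with $\min\emptyset=\inf\emptyset=+\infty$.

Mitsos, Lemonidis and Barton [10] gave a finitely terminating method for nonconvex problems of this form, and Djelassi, Glass and Mitsos [3] extended that approach to coupling equalities. Branch-and-Sandwich, introduced by Kleniati and Adjiman [6], instead branches on both $x$ and $y$ and bounds $w$ by constants. It was developed further in [8, 11].

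Its convergence theorem is [7, Theorem 6], and we know of no proof simpler than the one given there. That proof studies infinite nested sequences of nodes and establishes exhaustiveness, certainty in the limit, consistency and bound improvement. It uses six preparatory theorems, three results of [6], and two applications of a general theorem of Horst and Tuy [5].

The proof below uses none of these results. It shows that, beyond a fixed depth of the tree, the solution of the lower bounding problem is feasible in the upper bounding problem, so that the node closes at once. Closing the gap with the lower bounding solution is an idea from [10], which builds on Blankenship and Falk [2]. Counting nodes down to a fixed depth is also standard. Our contribution is the chain of inequalities (10), which compares all the bounds in a list with the bound at a single ancestor node.

We obtain the whole conclusion of [7, Theorem 6], but not from its printed hypotheses alone, because these do not suffice. We also state two premises of the original argument:

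- The inner upper bounds really do bound $w$ (Assumption 2). This is asserted in [7, Sect. 1].
- The upper bounding step tests the lower bounding solution (convention (C2)). The proof of [7, Theorem 4] relies on this when it identifies the two outer bounding problems.

Section 2 specifies the algorithm, and Sect. 3 contains the complete convergence proof. Section 4 gives conditions under which Assumption 2 holds or can be enforced. Section 5 shows that neither premise can be omitted, and Sect. 6 concludes.

## 2 Notation

The algorithm and its terminology are due to [6, 7]. Our description follows [7] and its worked examples. Details that [7] delegates to [6] have been reconstructed and not checked against the full text of [6]. All our results, including the counterexamples, refer to the specification in this section.

### 2.1 Assumptions

A pair $(x,y)$ is *inner optimal* if $y$ is a global solution of the inner problem at $x$. For a box $Z\subseteq Y$, let $\Omega(Z)$ be the set of KKT pairs of the inner problem restricted to $Z$. These are the $(x,y)\in X\times Z$ with $g(x,y)\le0$ for which some $\mu\ge0$ satisfies

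$$\mu^{\mathsf T}g(x,y)=0,\qquad \Big(\nabla_yf(x,y)+\sum_i\mu_i\nabla_yg_i(x,y)\Big)^{\mathsf T}(y'-y)\ge0\quad\text{for all }y'\in Z.$$

Clearly $\Omega(Y)\cap(X\times Z)\subseteq\Omega(Z)$.

**Assumption 1** Every inner optimal pair belongs to $\Omega(Y)$.

This follows from the constraint qualification assumed in [7]. The next assumption concerns the bounds $\bar f^{(k)}$ defined in Sect. 2.2.

**Assumption 2** At every node $k$ generated by the algorithm for which (RIUB) is feasible, $w(x)\le\bar f^{(k)}$ for all $x\in X^{(k)}$.

### 2.2 Definitions and nomenclature

**Definition 1** (*ε-optimality* [10]) Fix $\varepsilon_f,\varepsilon_F>0$. A pair $(x,y)\in X\times Y$ is *ε-feasible* if $G(x,y)\le0$, $g(x,y)\le0$ and $f(x,y)\le w(x)+\varepsilon_f$. It is *ε-optimal* if also $F(x,y)\le F^*+\varepsilon_F$.

**Definition 2** (*Nodes*) A node $k$ is a box $B^{(k)}=X^{(k)}\times Y^{(k)}$, of diameter $\delta(k)$. The root is $X\times Y$ and has level $0$. Branching bisects a longest edge, with ties broken by a fixed order of the variables, and produces two nodes of the next level.

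The nodes of level $l$ are thus cells of one product grid, so their $X$-parts either coincide or have disjoint interiors. Their common diameter $\delta_l$ decreases to zero, since any $n+m$ successive bisections at least halve the longest edge.

Each current node is either *open*, and kept in a list $\mathscr L$, or retained for the inner problem only, and kept in $\mathscr L_{\rm In}$.

**Definition 3** (*Lists*) A *sublist* $S$ is a set of current nodes together with a box $X_S$, its *base*, such that $X_S\subseteq X^{(j)}$ for all $j\in S$. Initially there is one sublist, which contains the root and has base $X$.

When a node is bisected, each sublist containing it is updated. If the cut passes through the interior of the base, the sublist is first replaced by two copies, one for each half of the base. The node is then replaced by those of its children whose $X$-part contains the base.

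An *independent list* $\mathscr L^p$ is a connected component of the family of sublists, where two sublists are adjacent if they share a node. We write $j\in\mathscr L^p$ if $j$ belongs to one of its sublists.

Bases have nonempty interior. The algorithm never drops a sublist that contains an open node, so the updates preserve the identity

$$X^{(k)}=\bigcup_{S\ni k}X_S\qquad\text{for every open node }k. \tag{2}$$

**Definition 4** (*Bounds*) At a node $k\in\mathscr L^p$, the inner lower bound $\underline f^{(k)}$ is any lower bound for $f$ on $\{z\in B^{(k)}:g(z)\le0\}$. The inner upper bound, the best inner upper bound of the list, and the outer lower bound are

$$\bar f^{(k)}=\sup\{f(z):z\in B^{(k)}\cap\Omega(Y^{(k)})\}, \tag{RIUB}$$

$$f^{{\rm UB},p}=\max_{S\text{ in }\mathscr L^p}\ \min_{j\in S}\ \bar f^{(j)}, \tag{3}$$

$$\underline F^{(k)}=\inf\{F(z):z\in B^{(k)}\cap\Omega(Y),\ G(z)\le0,\ f(z)\le f^{{\rm UB},p}\}. \tag{LB}$$

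For $x\in X^{(k)}$, a relaxation of the inner problem on $Y^{(k)}$ gives a value $\underline w^{(k)}(x)$ with

$$\min_{y\in Y^{(k)}}f(x,y)-e(\delta(k))\ \le\ \underline w^{(k)}(x)\ \le\ \min\{f(x,y):y\in Y^{(k)},\ g(x,y)\le0\}, \tag{4}$$

where $e\ge0$ is nondecreasing and $e(t)\to0$ as $t\to0$. Given $\bar x\in X^{(k)}$, let $k'$ minimize $\underline w^{(j)}(\bar x)$ over the nodes $j\in\mathscr L^p$ with $\bar x\in X^{(j)}$. The outer upper bounding problem is

$$\min_{y\in Y}\{F(\bar x,y):G(\bar x,y)\le0,\ g(\bar x,y)\le0,\ f(\bar x,y)\le\underline w^{(k')}(\bar x)+\varepsilon_f\}. \tag{UB}$$

Both options used in [7] satisfy (4). Exact solution gives $e=0$. The αBB underestimator [1] subtracts $\sum_i\alpha_i(y_i-y_i^{\rm L})(y_i^{\rm U}-y_i)$ from $f$, which gives $e(t)=\alpha t^2/4$ for a common bound $\alpha$ on the $\alpha_i$.

### 2.3 Algorithm

**Algorithm 1** (Branch-and-Sandwich)

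- **Steps 0–1.** Put the root in $\mathscr L$ and set $F^{\rm UB}=+\infty$. Go to Step 4 with the root as the only new node.
- **Step 2.** Stop if $\mathscr L=\emptyset$. Otherwise select a list $\mathscr L^p$ containing an open node. Select a node of least level in $\mathscr L\cap\mathscr L^p$, and one of least level in $\mathscr L_{\rm In}\cap\mathscr L^p$ if that set is nonempty.
- **Step 3.** Bisect the selected nodes. The children replace their parent in $\mathscr L$ or $\mathscr L_{\rm In}$ and carry its bounds until their own are computed. Update the sublists and split the selected list into independent lists.
- **Steps 4–5.** Compute $\underline f$ and $\bar f$ at the new nodes and update (3). In each resulting list $\mathscr L^p$, delete every node $j$ with $\underline f^{(j)}>f^{{\rm UB},p}$ (*full fathoming*).
- **Steps 6–7.** Solve (LB) at each new open node $k$. If $\underline F^{(k)}<F^{\rm UB}-\varepsilon_F$, take a feasible point $(\bar x,\bar y)$ of (LB) with $F(\bar x,\bar y)\le\underline F^{(k)}+\varepsilon_F$, solve (UB), and update the incumbent and its value $F^{\rm UB}$ if a better point is found. Then move every open node $j$ with $\underline F^{(j)}\ge F^{\rm UB}-\varepsilon_F$ to $\mathscr L_{\rm In}$ (*outer fathoming*). Sublists without an open node may be dropped, together with any nodes then left in no sublist. Return to Step 2.

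The selection rule of [7, Definition 3] is a special case of Step 2. We adopt two conventions about the subproblems.

**(C1)** A node at which (RIUB) is infeasible is fully fathomed before (3) is updated.

**(C2)** Problem (UB) may be solved locally, or over part of $Y$. However, if $\bar y$ is feasible in (UB), a feasible point at least as good as $\bar y$ is returned.

The first keeps $\sup\emptyset=-\infty$ out of (3). The second is automatic if (UB) is solved globally, and otherwise costs one comparison with $\bar y$.

## 3 Proof of convergence

Assumptions 1 and 2 and conventions (C1) and (C2) are in force throughout this section.

### 3.1 Fathoming properties

**Lemma 1** *At every stage of Algorithm 1:*

*(i) if $S$ is a sublist, every inner optimal pair $(x,y)$ with $x\in X_S$ lies in a node of $S$;*

*(ii) every feasible point $z$ of (1) lies in an open node or satisfies $F(z)\ge F^{\rm UB}-\varepsilon_F$;*

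*(iii) the incumbent, if there is one, is ε-feasible.*

*Proof* Let $S$ be a sublist of $\mathscr L^p$, and let $j\in S$ contain an inner optimal pair $(x,y)$ with $x\in X_S$. By Assumption 1, (RIUB) is feasible at $j$. By Assumption 2,

$$\underline f^{(j)}\le f(x,y)=w(x)\le\min_{i\in S}\bar f^{(i)}\le f^{{\rm UB},p}. \tag{5}$$

Hence $j$ is not fully fathomed. Since (i) holds initially and is preserved by branching, it always holds.

Let a feasible point $z$ of (1) lie in an open node $k$. By (2), the preceding argument applies to $z$ and $k$. So $k$ is not fully fathomed, and (5) shows that $z$ is feasible in (LB). If $k$ is bisected, $z$ passes to an open child. If $k$ is outer fathomed, then $F(z)\ge\underline F^{(k)}\ge F^{\rm UB}-\varepsilon_F$. Since $F^{\rm UB}$ never increases, (ii) follows.

Whenever (UB) is solved, $w(\bar x)$ is finite because $g(\bar x,\bar y)\le0$. By (2) and (i), some node $j$ of the list contains an inner optimal pair $(\bar x,y)$. Then $\underline w^{(k')}(\bar x)\le\underline w^{(j)}(\bar x)\le w(\bar x)$ by (4), which gives (iii). □

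### 3.2 Finite termination

Put $\eta=\varepsilon_f/3$. By uniform continuity of $f$, we can fix a level $\ell$ such that

$$\max\{|f(z)-f(z')|:z,z'\in X\times Y,\ \|z-z'\|\le\delta_\ell\}+e(\delta_\ell)\le\eta. \tag{6}$$

Let $j$ be a node of level at least $\ell$. For all $z\in B^{(j)}$ and $x\in X^{(j)}$, (RIUB) and (4) give

$$\bar f^{(j)}\le f(z)+\eta, \tag{7}$$

$$f(z)\le\underline w^{(j)}(x)+\eta. \tag{8}$$

**Lemma 2** *If all nodes of the list selected in Step 2 have level at least $\ell$, then no new node is open at the end of that iteration.*

*Proof* Suppose that a new node $k$ remains open. Then Steps 6–7 produced a point $(\bar x,\bar y)$ and a node $k'$ for it. Let $\mathscr L^p$ be the list containing $k$ after Step 3.

Each node of $\mathscr L^p$ has an ancestor of level $\ell$, possibly itself. If two nodes share a sublist, the $X$-parts of these ancestors both contain its base, so they coincide. Since $\mathscr L^p$ is connected, all these ancestors have the same $X$-part. Writing $a$ for the level-$\ell$ ancestor of $k'$, we obtain

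$$X_S\subseteq X^{(a)}\qquad\text{for every sublist }S\text{ of }\mathscr L^p. \tag{9}$$

Let $S$ attain the maximum in (3), and take any $x\in X_S$. By (9) and Assumption 2, $w(x)\le\bar f^{(a)}<\infty$. By Lemma 1(i), some $j\in S$ therefore contains an inner optimal pair $(x,y)$. Take any $z\in B^{(k')}\subseteq B^{(a)}$. Applying (7) at $j$, (7) at $a$, and (8) at $k'$, we find

$$f(\bar x,\bar y)\le f^{{\rm UB},p}\le\bar f^{(j)}\le w(x)+\eta\le\bar f^{(a)}+\eta\le f(z)+2\eta\le\underline w^{(k')}(\bar x)+3\eta. \tag{10}$$

The point $(\bar x,\bar y)$ also satisfies $G\le0$ and $g\le0$, so $\bar y$ is feasible in (UB). By (C2), the updated incumbent value satisfies $F^{\rm UB}\le F(\bar x,\bar y)\le\underline F^{(k)}+\varepsilon_F$. Hence $k$ is outer fathomed, a contradiction. □

The main result now follows by counting.

**Theorem 1** (cf. [7, Theorem 6]) *Under Assumptions 1 and 2, Algorithm 1 with (C1) and (C2) stops after at most $2^{\ell+1}-1$ iterations, where $\ell$ satisfies (6). At termination,*

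$$F^{\rm UB}\le F^{\rm LB}+\varepsilon_F\qquad\text{and}\qquad F^{\rm UB}\le F^*+\varepsilon_F,$$

*where $F^{\rm LB}$ is the least value of $\underline F^{(k)}$ over the nodes that are open or were outer fathomed. If (1) is feasible, there is an incumbent, and any final incumbent is ε-optimal.*

*Proof* Call an iteration *coarse* if the selected list contains a node of level less than $\ell$. By Step 2, a coarse iteration bisects such a node. The tree has at most $2^\ell-1$ of them, so there are at most $2^\ell-1$ coarse iterations.

Every iteration bisects exactly one open node. A coarse iteration therefore increases $|\mathscr L|$ by at most one, and by Lemma 2 every other iteration decreases it by at least one. Initially $|\mathscr L|\le1$, so there are at most $2^\ell$ other iterations.

At termination no node is open. The first inequality follows from the outer fathoming rule, since $F^{\rm UB}$ never increases. The second is Lemma 1(ii), and it implies that an incumbent exists if $F^*<\infty$. The incumbent is ε-feasible by Lemma 1(iii), and hence ε-optimal. □

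*Remark 1* The iteration bound does not depend on $F$, $G$, $\varepsilon_F$ or the choice of list in Step 2. Since $f$ is Lipschitz on $X\times Y$, with exact or αBB subproblems (6) holds once $\delta_\ell$ is below a constant multiple of $\varepsilon_f$. For a fixed problem, the bound is then $O(\varepsilon_f^{-(n+m)})$ as $\varepsilon_f\to0$.

## 4 Proof of validity

We first give a class of problems for which both assumptions hold automatically. It includes the 25 problems of [7, Table 4] whose only inner constraints are bounds.

**Corollary 1** *Suppose that $g$ is absent, or is independent of $x$ and has concave (for example, affine) components. Then Assumptions 1 and 2 hold, so Theorem 1 applies to Algorithm 1 with (C1) and (C2).*

*Proof* We use the reverse convex constraint qualification [9]: a minimizer of a differentiable function subject to finitely many differentiable concave constraints $c_i\le0$ is a KKT point. This applies on $Y$, giving Assumption 1, and also on every $Y^{(k)}$.

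If (RIUB) is feasible at $k$, the inner problem on $Y^{(k)}$ is feasible for one $x$, and hence for all $x$. For $x\in X^{(k)}$, a minimizer $y$ of that problem has $(x,y)\in\Omega(Y^{(k)})$. Thus $w(x)\le f(x,y)\le\bar f^{(k)}$. □

For general inner constraints, including equalities that involve $x$, validity can be enforced by a margin that vanishes with the size of the node.

**Corollary 2** *Let Assumption 1 hold. Suppose that $w$ is finite on $X$ and $|w(x)-w(x')|\le\omega(\|x-x'\|)$, where $\omega$ is finite and nondecreasing and $\omega(t)\to0$ as $t\to0$. Run Algorithm 1 with (C1) and (C2), adding $\omega(\delta(k))$ to each $\bar f^{(k)}$. Then the conclusions of Theorem 1 hold, with $\omega(\delta_\ell)$ added to the left side of (6).*

*Proof* If $(x',y')$ is feasible in (RIUB) at $k$ and $x\in X^{(k)}$, then

$$w(x)\le w(x')+\omega(\delta(k))\le f(x',y')+\omega(\delta(k)).$$

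So the new bounds satisfy Assumption 2. They satisfy (7) by the new choice of $\ell$. Section 3 uses no other property of their values. □

*Remark 2* The inner problem may be feasible only on a proper subset $D$ of $X$. It then suffices to impose Assumption 2, or the hypothesis on $w$ in Corollary 2, on $D$ alone, provided that Step 3 drops every sublist whose base misses $D$. Indeed, Lemma 1 uses (2) and Assumption 2 only at points of $D$, where they remain true, and in Lemma 2 one takes $x\in X_S\cap D$.

## 5 Examples

In this section $\varepsilon_f,\varepsilon_F\in(0,\tfrac14]$ and all subproblems are solved exactly. The inner constraints are affine in $y$, so each example satisfies the printed hypotheses of [7].

**Example 1** (*Without Assumption 2, the answer can be wrong*) Take

$$X=[-1,1],\quad Y=[-2,2],\quad F=x-2y,\quad f=-(y-2)^2,\quad g=x-y.$$

The inner solution is $y=x$, so $F^*=-1$, attained at $(1,1)$. The set $\Omega(Y)$ consists of the segments $y=x$ and $y=2$.

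At the root, $\bar f=0$ and (LB) has value $-5$ at $(-1,2)$. Problem (UB) then gives $F^{\rm UB}=2\sqrt{9-\varepsilon_f}-5>\tfrac12$. The root is cut at $y=0$.

In the lower child, the feasible set of (RIUB) is $\{(x,x):-1\le x\le0\}$. Its value is $-4$, although $w(1)=-1$. The bound fails because (RIUB) ignores those $x$ for which the child contains no feasible $y$.

Now $f^{{\rm UB},p}=-4$, which forces $y\le0$ in (LB). At both children, (LB) has value $0$ at $(0,0)$. At $\bar x=0$, the constraints of (UB) give $0\le2y\le y(4-y)\le\varepsilon_f$, so $F^{\rm UB}\in[-\varepsilon_f,0]$. Both children are outer fathomed, and the algorithm stops with $F^{\rm UB}>F^*+\varepsilon_F$.

Corollary 2 repairs this example. The next one uses a familiar kind of jump in a value function to show that its continuity hypothesis cannot simply be removed.

**Example 2** (*If $w$ jumps, every valid choice of bounds can fail*) Take

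$$X=[0,1],\quad Y=[-1,1],\quad F=y,\quad G=x,\quad f=-y^3,\quad g=xy.$$

Then $w(0)=-1$, and $w(x)=0$ for $x>0$. Replace the values $\bar f^{(k)}$ by any numbers satisfying Assumption 2. Every $X^{(k)}$ contains some $x>0$, so $f^{{\rm UB},p}\ge0$ at all times.

The point $(0,0)$ belongs to $\Omega(Y)$ and has $f=G=0$. An open node containing it is therefore never fully fathomed, and has $\underline F\le0$. Lemma 1 still applies, so every incumbent has $x=0$ and $y^3\ge1-\varepsilon_f$, whence $F^{\rm UB}\ge\tfrac34$. The node is thus never outer fathomed either. Some open node always contains $(0,0)$, and the algorithm does not stop.

**Example 3** (*Without (C2), the algorithm need not stop*) Take

$$X=[0,1],\quad Y=[-1,1],\quad F=-xy-2(1-x)(1-y^2),\quad f=-y^2.$$

Both assumptions hold by Corollary 1. The inner solutions are $y=\pm1$, and $F^*=-1$ is attained at $(1,1)$. Suppose that (UB) is solved only over $Y^{(k')}$.

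At the root, (LB) is solved by $(0,0)$, so the first incumbent has $x=0$. The root is cut at $y=0$. From then on, Lemma 1(i) provides a node containing $(\bar x,-1)$. This node lies in $\{y\le0\}$ and is an admissible choice of $k'$.

If it is always chosen, every incumbent has $xy\le0$ and $1-y^2\le\varepsilon_f$, so $F^{\rm UB}\ge-\tfrac12$. By Lemma 1(ii), whose proof does not use (C2), the point $(1,1)$ always lies in an open node.

## 6 Conclusions

Under Assumptions 1 and 2 and conventions (C1) and (C2), finite ε-convergence of Branch-and-Sandwich rests on two facts. Fathoming loses no relevant inner solution, and a list refined to a fixed depth produces no new open nodes. The argument needs no limits of nested nodes and no general theory of branch and bound.

A constraint qualification alone does not ensure convergence when the inner constraints depend on $x$. Corollary 2 restores it if a modulus of continuity for $w$ is known, and sensitivity estimates such as those of Gauvin and Dubeau [4] are a natural source for one. For discontinuous $w$, Example 2 shows that changing only the constant inner upper bounds, while keeping them valid, is not enough in general.
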